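\documentclass[notitlepage]{report}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\mx}{\mathrm{MAX}}
\newcommand{\ecost}{\mathrm{ECost}}
\newcommand{\ar}{\mathrm{AReg}}
\newcommand{\hr}{\mathrm{HReg}}
\newcommand{\red}{\mathrm{Red}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\ce}{\sigma_{\mathrm{CE}}}
\newcommand{\cau}{\nu_{\mathrm{C}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat{a}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{A Sharp Kraft Inequality for Agnostic Control\\ of Highly Unstable Linear Dynamics}
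\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scalar system $dq=(aq+u)\,dt+dW$, with quadratic cost and a fixed time horizon, when $a$ is an arbitrary unknown real number. We determine which functions of $a$ can be achieved as bounds on the additive regret, up to an error that is bounded on the whole line and is as small as we please for large positive $a$. The answer is eight times the redundancy of coding one Gaussian observation with variance $1$ and mean $\sqrt{J(a)}$, where $J(a)$ is the optimal cost for known $a$. Consequently, regret obeys a Kraft inequality, and every strategy is matched up to such an error, for all $a$ at once, by a certainty equivalence controller. No Bellman equation is used. The least worst-case additive regret for $|a|\le a_\mx$ is $4\log(J(a_\mx)/2\pi e)+o(1)$ as $a_\mx\to\infty$. The least worst-case hybrid regret over all real $a$ is $1+(1+o(1))e^{-1-\gamma/4}$ as the hybrid parameter $\gamma$ tends to infinity. We also find the sharp Kraft threshold in every dimension, for large multiples of a compact family of symmetric positive definite matrices with condition number less than $2$.
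\end{abstract}

\tableofcontents

\section*{Introduction}

Agnostic control, introduced in \cite{FGRW,CEFRW}, asks how well one can steer a system over a fixed time interval when its dynamics are unknown and no prior is available. In the basic example there is one unknown, a growth rate $a$. A strategy has a regret for each value of $a$, so its performance is a curve. Lowering this curve in one place tends to raise it elsewhere.

Carruth, Eggl, Fefferman and Rowley \cite{CEFR1} showed that when $|a|\le a_\mx$, the curve with the lowest peak comes from a Bayesian strategy whose prior has finite support. In \cite{CEFR2} they passed to unbounded $a$, with an arbitrarily small loss in hybrid regret. Both optimality results assume that a Bellman equation has a suitably regular solution. The prior, the strategy and the optimal regret must then be found numerically. Among the problems left open in \cite{CEFR1} are to reach larger $a_\mx$ and to treat several unknown parameters.

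Here we ask for all the achievable curves at once, on the whole real line. We find them up to an additive error that is bounded everywhere and small when the system is highly unstable. They coincide with the achievable curves of an elementary problem in data compression, and they are attained by controllers given by a formula. Our results are unconditional.

\subsection*{The Model System}

Fix a time horizon $T>0$ and a starting position $q_0\in\R$. A position $q(t)$ evolves by
\begin{equation}\label{sde}
dq=(aq+u)\,dt+dW,\qquad q(0)=q_0,
\end{equation}
where $W$ is a standard Brownian motion. A strategy $\sigma$ chooses the control $u(t)$ from the observed past, possibly with randomization, and without knowing $a$. (Chapter \ref{ch:game} gives the definition.) Its expected cost is
\[
\ecost(\sigma,a)=\E_a\int_0^T(q^2+u^2)\,dt .
\]
If $a$ is known, the best control is $u=-\kappa(T-t,a)q$ and its expected cost is $J(a)$, where
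\begin{equation}\label{kappa}
\kappa(s,a)=\frac1{\omega\coth(\omega s)-a},\quad \omega=\sqrt{1+a^2},\quad
J(a)=\kappa(T,a)q_0^2+\int_0^T\kappa(s,a)\,ds .
\end{equation}
The function $J$ increases from $0$ to $\infty$, and $J(a)\sim2(q_0^2+T)a$ as $a\to+\infty$. As in \cite{CEFR1}, the \emph{additive regret} and the \emph{hybrid regret} with parameter $\gamma>0$ are
\[
\ar(\sigma,a)=\ecost(\sigma,a)-J(a),\qquad \hr_\gamma(\sigma,a)=\frac{\ecost(\sigma,a)}{J(a)+\gamma}.
\]
A bound on any of the usual notions of regret has the form $\ar(\sigma,a)\le r(a)$ for all $a$, for some function $r$. We want to know which $r$ are possible.

To state the answer we need two constructions. A \emph{prior} is any Borel probability measure $\nu$ on $\R$.

\underline{Certainty equivalence.} The controller observes $\zeta_1(t)=\int_0^tq\,(dq-u\,ds)$ and $\zeta_2(t)=\int_0^tq^2\,ds$. For $\zeta_2>0$, the posterior mean of $a$ is
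\[
\bar a_\nu(\zeta_1,\zeta_2)=\frac{\int b\,e^{b\zeta_1-b^2\zeta_2/2}\,d\nu(b)}{\int e^{b\zeta_1-b^2\zeta_2/2}\,d\nu(b)} .
\]
The \emph{certainty equivalence strategy} $\ce(\nu)$ acts as though this estimate were exact:
\begin{equation}\label{CE}
u(t)=-\kappa\big(T-t,\ \bar a_\nu(\zeta_1(t),\zeta_2(t))\big)\,q(t).
\end{equation}
We will mix a little of the standard Cauchy distribution $\cau$ into our priors. For $\eps>0$ we write
\[
\nu_\eps=e^{-\eps/8}\nu+(1-e^{-\eps/8})\cau .
\]

\underline{Redundancy.} Let $\varphi$ be the standard normal density, and set
\[
x(a)=\sqrt{J(a)},\qquad \varphi_\nu(y)=\int\varphi(y-x(b))\,d\nu(b),
\]
\[
\red(\nu,a)=\int\varphi(y-x(a))\,\log\frac{\varphi(y-x(a))}{\varphi_\nu(y)}\,dy .
\]
Suppose we encode one sample from the normal law with mean $x(a)$ and variance $1$, using a code designed for the mixture $\varphi_\nu$. Then $\red(\nu,a)$ is the expected excess code length. All logarithms are natural, and $a_+=\max\{a,0\}$.

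Our main result identifies the two problems.

\begin{thm}[Regret is Redundancy]\label{thm1}
Fix $T$, $q_0$ and $\eps>0$. There is a constant $C_\eps$, depending only on these, such that the following hold with
\[
\err(a)=\eps+C_\eps(1+a_+)^{-1/11}.
\]
\begin{itemize}
\item[\emph{(A)}] For every strategy $\sigma$ there is a prior $\nu$ such that
\[
\ar(\sigma,a)\ge 8\,\red(\nu,a)-\err(a)\quad\text{for all }a\in\R .
\]
\item[\emph{(B)}] For every prior $\nu$,
\[
\ar(\ce(\nu_\eps),a)\le 8\,\red(\nu,a)+\err(a)\quad\text{for all }a\in\R .
\]
\end{itemize}
\end{thm}

The control affects what we learn, and rule \eqref{CE} ignores this effect. Combining (A) and (B) bounds what any strategy can gain by exploiting it.

\begin{cor}\label{cor1}
For every strategy $\sigma$ and every $\eps>0$ there is a certainty equivalence strategy $\sigma'$ with
\[
\ecost(\sigma',a)\le\ecost(\sigma,a)+2\,\err(a)\quad\text{for all }a\in\R .
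\]
\end{cor}

Next we turn Theorem \ref{thm1} into a test for a given regret bound. Divide the line into the cells $I_0=(-\infty,1)$ and $I_n=[n^2,(n+1)^2)$, $n\ge1$.

\begin{thm}[Kraft Inequality]\label{thm2}
There is a constant $C$, depending only on $T$ and $q_0$, for which the following hold.
\begin{itemize}
\item[\emph{(A)}] Every strategy $\sigma$ satisfies
\[
\sum_{n\ge0}\exp\Big(-\frac18\inf_{a\in I_n}\ar(\sigma,a)\Big)\le C .
\]
\item[\emph{(B)}] If $r_n\in[0,\infty]$ and $\sum_{n\ge0}e^{-r_n/8}\le1$, then some certainty equivalence strategy $\sigma$ satisfies $\ar(\sigma,a)\le r_n+C$ for all $n$ and all $a\in I_n$.
\end{itemize}
\end{thm}

Thus an arbitrary function $r\ge0$ is achievable up to an additive constant if and only if $\sum_n\exp(-\frac18\inf_{I_n}r)$ converges. For instance, some strategy has regret at most $4\log a+9\log\log a$ for all large $a$, and no strategy has regret at most $4\log a+8\log\log a$ for all large $a$.

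For large regret bounds the threshold is sharp. Given a Borel function $r:\R\to[0,\infty]$, set
\[
\cK(r)=\frac1{\sqrt{2\pi e}}\int_\R e^{-r(a)/8}\,d\sqrt{J(a)} .
\]

\begin{thm}[Sharp Threshold]\label{thm3}
Given $T$, $q_0$ and $\eps\in(0,1)$, there exists $r_{\min}$ such that the following hold for every Borel function $r:\R\to[r_{\min},\infty]$.
\begin{itemize}
\item[\emph{(A)}] If $\cK(r)\ge1+\eps$, then no strategy satisfies $\ar(\sigma,a)\le r(a)$ for all $a$.
\item[\emph{(B)}] If $\cK(r)\le1-\eps$ and $r$ is nondecreasing, then some certainty equivalence strategy satisfies $\ar(\sigma,a)\le r(a)$ for all $a$.
\end{itemize}
\end{thm}

The prior in (B) is explicit; see \eqref{density}. Theorem \ref{thm3} gives the asymptotic values of minimax problems studied in \cite{CEFR1} and \cite{CEFR2}.

\begin{cor}\label{cor2}
Fix $T$ and $q_0$. Then
\begin{align*}
\inf_\sigma\sup_{|a|\le a_\mx}\ar(\sigma,a)&=4\log\frac{(q_0^2+T)\,a_\mx}{\pi e}+o(1)&&\text{as }a_\mx\to\infty,\\
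\inf_\sigma\sup_{a\in\R}\hr_\gamma(\sigma,a)&=1+(1+o(1))\,e^{-1-\gamma/4}&&\text{as }\gamma\to\infty .
\end{align*}
Both formulas remain true if the infimum is restricted to certainty equivalence strategies.
\end{cor}

Finally we allow several unknowns. Let $q,u,W$ take values in $\R^N$, with cost $\int_0^T(|q|^2+|u|^2)\,dt$. Replace $a$ in \eqref{sde} by a matrix in the space $\Sym$ of symmetric $N\times N$ matrices. This space has dimension $d=N(N+1)/2$ and inner product $\langle A,B\rangle=\tr AB$. For $\Sigma\in\Sym$, let $[\Sigma]$ be the operator $H\mapsto\frac12(\Sigma H+H\Sigma)$ on $\Sym$. For positive definite $A$, define $\Sigma_A$ and a volume element by
\[
A\Sigma_A+\Sigma_AA=q_0q_0^\top+TI,\qquad d\mathrm{Vol}(A)=(\det[\Sigma_A])^{1/2}\,dA .
\]

\begin{thm}[Several Unknown Parameters]\label{thm4}
Let $\Theta\subset\Sym$ be a compact set of positive definite matrices, and let $f:\Theta\to\R$ be continuous. Set $\cK=(2\pi e)^{-d/2}\int_\Theta e^{-f/8}\,d\mathrm{Vol}$, and consider the requirement
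\begin{equation}\label{budget}
\ar(\sigma,MA)\le4d\log M+f(A)\quad\text{for all }A\in\Theta .
\end{equation}
\begin{itemize}
\item[\emph{(A)}] If $\cK>1$, then for all large $M$ no strategy satisfies \eqref{budget}.
\item[\emph{(B)}] Suppose that $\cK<1$, and that the largest eigenvalue of each $A\in\Theta$ is less than twice its smallest. Then for all large $M$, \eqref{budget} holds for a certainty equivalence strategy whose estimate is frozen shortly before time $T$.
\end{itemize}
\end{thm}

\subsection*{Recap}

Up to a bounded error, a good agnostic controller for \eqref{sde} is the same thing as a prefix code for the integer part of $\sqrt{a_+}$, and each bit of the codeword costs $8\log2$ in regret. For large $a$ the correspondence with Gaussian coding is accurate to any prescribed $\eps$. For $a$ in a fixed half-line $(-\infty,a_*]$, our error is a constant that we do not compute. So our results do not identify the exactly optimal strategy for a fixed moderate $a_\mx$, which is the subject of \cite{CEFR1}.

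\subsection*{Ideas from the Proofs}

Write the control as $u=-kq$. For large $a$ the optimal gain is about $2a$, and the regret is about $\E_a\int(k-2a)^2q^2\,dt$. On the other hand, a forecaster who takes the growth rate to be $k/2$ incurs the relative entropy $\frac12\E_a\int(k/2-a)^2q^2\,dt$. The ratio is $8$. So every controller is a forecaster, and hence a code.

There are two obstacles. First, the controller influences its own data, so different strategies are codes for different sources. We measure time by the information $\zeta_2$. In that clock, every strategy observes a Brownian motion with drift $a$. An energy balance then shows that every strategy with moderate regret collects nearly the same information, $(q_0^2+T)/2a$, before the last moments of the game.

Second, in those last moments the optimal controller lets go of the system, and the gain is no longer near $2a$. The position grows rapidly and reveals much more about $a$. We show that certainty equivalence pays almost nothing for not having known this earlier.

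To get a single prior $\nu$ that works for every $a$ in Theorem \ref{thm1}(A), we combine these estimates with the optimality conditions for channel capacity.

\subsection*{Future Directions}

\begin{itemize}
\item Decide what happens in Theorem \ref{thm4} when the condition number exceeds $2$. A formal calculation, which we have not made rigorous, suggests that the end of the game then costs a further multiple of $\log M$.
\item Find the achievable regret for matrices that are not symmetric, or that have both stable and unstable directions.
\item Obtain error terms in Theorem \ref{thm1} small enough to be useful for moderate $a$.
\end{itemize}

\subsection*{Survey of Prior Literature}

Agnostic control of \eqref{sde} was proposed in \cite{FGRW}, and a strategy with bounded multiplicative regret was found in \cite{CEFRW}. The closest works to ours are \cite{CEFR1,CEFR2}, from which we take the model, the notions of regret and the statistics $\zeta_1,\zeta_2$. For large $a$, the strategies of \cite{CEFR2} are shown to have additive regret at most $\eps+\eps J(a)$, a bound linear in $a$. Theorem \ref{thm2} lowers this to the optimal logarithmic rate. The finite support theorem of \cite{CEFR1} resembles Smith's theorem \cite{Smith} that the capacity of an amplitude-constrained Gaussian channel is attained by a finitely supported input. Theorem \ref{thm1} shows that the two minimax problems are asymptotically the same.

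Most work on adaptive linear-quadratic control fixes the system and lets $T\to\infty$. See \cite{Lai} for asymptotically efficient control with logarithmic regret, \cite{AS,MTR} for upper bounds, and \cite{ZS} for lower bounds. Hijab \cite{Hijab} relates certainty equivalence to a cost penalized by entropy. Ho \cite{Ho} finds the exact value of a different scalar problem with large parametric uncertainty, in discrete time and with adversarial disturbances. The set of all achievable regret trade-offs has been studied for prediction with expert advice by Koolen \cite{Koolen}.

The coding side of our theorems is classical. See \cite{CT} for Kraft's inequality, \cite{Gallager} for the optimality conditions for capacity, and \cite{Rissanen,CB} for the asymptotics of redundancy; the form of the constant in Theorem \ref{thm4} is that of Clarke and Barron \cite{CB}. The relation between relative entropy and causal squared error goes back to \cite{Duncan}; see \cite{Weissman} for the mismatched case. A time change by accumulated information is used in another controlled learning problem in \cite{EK}. Our clock equation is a special case of the Lamperti-type equation of \cite{CPU}, and we recover $q$ from $q^2$ by flipping excursions, as in \cite{Prokaj}. Lemma \ref{lem:mix} appears in \cite{JZ}. We include proofs of the versions we need. Standard facts from stochastic calculus can be found in \cite{RY}.

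\chapter{The Game}\label{ch:game}

We set
\[
D=\tfrac12(q_0^2+T),\qquad \ell(a)=\log(e+a_+).
\]
Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $T$ and $q_0$, and may change from line to line. For $a\ge C$, we write $\tO(X)$ for a quantity of absolute value at most $C(\log a)^CX$.

\section{Strategies}

We use the weak formulation. A \emph{strategy} consists of a filtered probability space $(\Omega,\cF_t,\prob_0)$, an $\cF_t$-Brownian motion $Z$, and a progressively measurable process $u$ with $\int_0^Tu^2\,dt<\infty$ almost surely. We set
\[
q(t)=q_0+\int_0^tu\,ds+Z(t),\qquad \zeta_1(t)=\int_0^tq\,dZ,\qquad\zeta_2(t)=\int_0^tq^2\,ds,
\]
and we require that $\exp(a\zeta_1(T)-a^2\zeta_2(T)/2)$ have mean $1$ for each $a\in\R$. This density defines a probability measure $\prob_a$, with expectation $\E_a$. By Girsanov's theorem, $W=Z-a\int q\,dt$ is a Brownian motion under $\prob_a$, so \eqref{sde} holds.

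The controller sees $q$ and $u$, hence $Z$. Anything else in $\cF_t$ serves as randomization. The tame strategies associated to partitions in \cite{CEFR1} are strategies in this sense; for their limits, see Remark \ref{rmk}.

\section{Known Dynamics}

The function $\kappa$ solves $\partial_s\kappa=1+2a\kappa-\kappa^2$ with $\kappa(0,a)=0$.

\begin{lem}[Lemma on the Optimal Gain]\label{lem:gain}
The following hold for $0<s\le T$ and $a,b\in\R$.
\begin{itemize}
\item[\emph{(i)}] $0<\kappa(s,a)\le a+\omega\le1+2a_+$, and $0\le\partial_s\kappa\le1+a^2$.
\item[\emph{(ii)}] If $a\ge C$ and $s\ge2a^{-1}\log a$, then $|\kappa(s,a)-2a|\le1$.
\item[\emph{(iii)}] $0<\partial_a\log\kappa(s,a)\le C\ell(a)/(1+a_+)$.
\item[\emph{(iv)}] $|\kappa(s,b)-\kappa(s,a)|\le C\ell(a)\,|b-a|$.
\item[\emph{(v)}] $x$ is an increasing homeomorphism of $\R$ onto $(0,\infty)$, and
\[
|x(a)-2\sqrt{Da_+}|\le C\ell(a)(1+a_+)^{-1/2}.
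\]
\end{itemize}
\end{lem}

\begin{proof}
We can rewrite \eqref{kappa} as
\begin{equation}\label{recip}
\frac1{\kappa(s,a)}=\frac1{a+\omega}+\frac{2\omega}{e^{2\omega s}-1}.
\end{equation}
Together with the differential equation, this gives (i). It also gives $0\le a+\omega-\kappa\le8\omega^3/(e^{2\omega s}-1)$, which implies (ii).

The function $g=\partial_a\log\kappa$ satisfies $\partial_sg=2-(\kappa+\kappa^{-1})g$ and $g(0+)=0$. Hence $0<g\le\min\{2s,1\}$. If $a\ge C$, then $\kappa\ge a$ for $s\ge s_1:=2a^{-1}\log a$, and so $g\le\max\{2s_1,2/a\}$ for all $s$. This proves (iii).

By (i) and (iii), $\partial_a\kappa\le C\ell(a)$. This gives (iv) when $b\le2a_++1$. For larger $b$, the left side of (iv) is at most $1+2b\le4(b-a)$.

Finally, $J$ is continuous and strictly increasing by (iii), and tends to $0$ at $-\infty$ by (i). By (i) and (ii), $J(a)=4Da_++O(\ell(a))$. This proves (v).
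\end{proof}

For any strategy, write $\kappa=\kappa(T-t,a)$ and $v=u+\kappa q$. It\^o's formula gives
\begin{equation}\label{ito}
d(\kappa q^2)+(q^2+u^2)\,dt=(\kappa+v^2)\,dt+2\kappa q\,dW .
\end{equation}
If either $u$ or $v$ is square integrable for $dt\times\prob_a$, then the linear equation \eqref{sde} shows that both are, and that $\E_a\sup q^2<\infty$. Therefore, with both sides possibly infinite,
\begin{equation}\label{regret}
\ar(\sigma,a)=\E_a\int_0^Tv^2\,dt .
\end{equation}

\section{Gaussian Mixtures}

Let $z$ be a standard normal variable. Then
\begin{equation}\label{red}
\red(\nu,a)=-\E\log\varphi_\nu(x(a)+z)-\tfrac12\log(2\pi e).
\end{equation}
We use this formula for all measures $\nu$ of mass at most $1$. The redundancy is nonnegative and decreasing in $\nu$. Multiplying $\nu$ by a constant $t$ subtracts $\log t$ from it. Two applications of Jensen's inequality give
\begin{align}
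e^{-\red(\nu,a)}&\le\sqrt{2\pi e}\,(\varphi*\varphi_\nu)(x(a)),\label{red1}\\
\red(\nu,a)&\le\log\frac1{\nu(I)}+\frac12\sup_{b\in I}\,(x(b)-x(a))^2\quad\text{for Borel sets }I.\label{red2}
\end{align}
Taking $I=[a_+-1,a_+]$, we find that
\begin{equation}\label{red3}
\red(\cau,a)\le C\ell(a).
\end{equation}

\begin{lem}[Lemma on Mixtures]\label{lem:mix}
Let $m$ be a probability measure on $\R$, and let $G(y)=-\log\int e^{-(y-w)^2/2}\,dm(w)$. Then $|G'|\le\sqrt{2G}$. In particular, $\sqrt{2G}$ has Lipschitz constant at most $1$.
\end{lem}

\begin{proof}
The derivative $G'(y)$ is the mean of $y-w$ under the probability measure $e^{G(y)}e^{-(y-w)^2/2}\,dm(w)$. The mean of $e^{(y-w)^2/2}$ under this measure is $e^{G(y)}$. Jensen's inequality gives $e^{G'(y)^2/2}\le e^{G(y)}$.
\end{proof}

\chapter{The Information Clock}\label{ch:clock}

\section{Setup}

Fix a strategy. Enlarging the probability space, we continue the game past time $T$ with $u=0$. Since $q$ has quadratic variation $t$, its zeros form a set of measure zero. Hence $\zeta_2$ is a homeomorphism of $[0,\infty)$. We use $\tau=\zeta_2(t)$ as a new time variable, write $t(\tau)$ for the inverse, and set
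\[
\cG_\tau=\cF_{t(\tau)},\qquad Y_\tau=\zeta_1(t(\tau)),\qquad k_\tau=-\frac{u(t(\tau))}{q(t(\tau))},\qquad S=\zeta_2(T),
\]
with $k=0$ where $q=0$. The game ends at the stopping time $S$, and $\int k^2\,d\tau=\int u^2\,dt$.

By the Dambis--Dubins--Schwarz theorem, $Y$ is a $\cG_\tau$-Brownian motion under $\prob_0$. Let
\[
L_a(\tau)=\exp(aY_\tau-a^2\tau/2).
\]
We extend $\prob_a$ to $\cG_{S\vee1}$ by the density $L_a(S\vee1)$. Under $\prob_a$, the process
\[
\beta_\tau=Y_\tau-a\tau
\]
is a Brownian motion up to that time. It\^o's formula for $q^2$, and formula \eqref{regret}, become
\begin{gather}
q(t)^2=q_0^2+t+2Y_\tau-2\int_0^\tau k\qquad\text{at }\tau=\zeta_2(t),\label{balance}\\
\ar(\sigma,a)=\E_a\int_0^S\big(k_\tau-\kappa(T-t(\tau),a)\big)^2\,d\tau .\label{regret2}
\end{gather}

\section{How Much a Good Strategy Learns}

For large $a$, we set
\[
t_a=T-a^{-1/2},\qquad\theta_a=\zeta_2(t_a),\qquad h=\frac Da,\qquad h_\pm=h\,(1\pm a^{-1/4}).
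\]

\begin{lem}[Lemma on Information]\label{lem:info}
Suppose $a\ge C$ and $\ar(\sigma,a)\le\log^4a$. Then
\[
\E_a\theta_a\le\frac Ca,\qquad\E_a\,q(t_a)^2=\tO(a^{-1}),\qquad\prob_a\big[\theta_a\notin[h_-,h_+]\big]=\tO(a^{-1/4}).
\]
\end{lem}

\begin{proof}
Let $r=\ar(\sigma,a)$. For $t\le t_a$ we have $|\kappa-2a|\le1$, by Lemma \ref{lem:gain}(ii). Since $dq=((a-\kappa)q+v)\,dt+dW$, it follows that for almost every such $t$,
\[
\frac d{dt}\E_aq^2\le-2(a-1)\E_aq^2+2\E_a[qv]+1\le-(a-1)\E_aq^2+\frac{\E_av^2}{a-1}+1 .
\]
By \eqref{regret}, we obtain
\[
(a-1)\E_a\theta_a\le2D+\frac r{a-1},\qquad\E_aq(t_a)^2\le q_0^2e^{-(a-1)t_a}+\frac{1+r}{a-1}.
\]
These give the first two conclusions. Next, \eqref{balance} at time $t_a$ says that
\[
2(a\theta_a-D)=-a^{-1/2}-q(t_a)^2+2\beta_{\theta_a}-2\int_0^{\theta_a}(k-2a)\,d\tau .
\]
We have $\E_a|\beta_{\theta_a}|\le(\E_a\theta_a)^{1/2}$. By \eqref{regret2} and Cauchy--Schwarz,
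\[
\E_a\int_0^{\theta_a}|k-2a|\,d\tau\le\E_a\theta_a+(r\,\E_a\theta_a)^{1/2}.
\]
Hence $\E_a|a\theta_a-D|=\tO(a^{-1/2})$, and Markov's inequality gives the last conclusion.
\end{proof}

\chapter{Certainty Equivalence}\label{ch:ce}

\section{Construction of the Strategy}

For a prior with unbounded support, the feedback \eqref{CE} can be singular at $t=0$. We therefore construct it first in the information clock. Equation \eqref{balance} tells us how to return to real time.

\begin{lem}[Lemma on the Clock Equation]\label{lem:ode}
Let $w:[0,\infty)\to\R$ be continuous, with $w(0)\ge0$. The equation
\[
\dot\tau(t)=w(\tau(t))+t,\qquad\tau(0)=0,
\]
has a unique maximal nondecreasing solution. This solution increases strictly to infinity. Its inverse $t_w$ satisfies
\[
|t_w(\tau_0)-t_{\tilde w}(\tau_0)|\le\sup_{[0,\tau_0]}|w-\tilde w|
\]
for any two such functions $w,\tilde w$ and any $\tau_0\ge0$.
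\end{lem}

\begin{proof}
By Peano's theorem, $\dot\tau=(w(\tau)+t)_+$ has a maximal solution. On any interval where $X=w(\tau)+t$ is nonpositive, $\tau$ is constant, so $X$ is strictly increasing. As $X(0)\ge0$, it follows that $X$ is never negative and vanishes on no interval. Thus $\tau$ solves the original equation and is strictly increasing. If it were bounded, it would exist for all $t$ and we would have $\dot\tau\to\infty$, which is absurd.

Let $\tau,\tilde\tau$ be such solutions for $w,\tilde w$, and let $\eta>\sup_{[0,\tau_0]}|w-\tilde w|$. We set $\tau=\infty$ after blow-up. Then $\tilde\tau(t)<\tau(t+\eta)$ as long as $\tilde\tau(t)\le\tau_0$: this holds at $t=0$, and at a first meeting time the right side would have the strictly larger derivative. Hence $t_w(\tau_0)<t_{\tilde w}(\tau_0)+\eta$. By symmetry we obtain the stated inequality, and with it uniqueness.
\end{proof}

Fix a prior $\nu$. Let $Y$ be the coordinate process on $C[0,\infty)$, with filtration $\cG_\tau$, and let $\prob_a$ be the law of Brownian motion with drift $a$. Set
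\[
\Lambda_\tau=\int L_b(\tau)\,d\nu(b),\qquad\ha_\tau=\bar a_\nu(Y_\tau,\tau).
\]
Under $\prob_0$, $\Lambda$ is a positive martingale of the Brownian filtration. So it is continuous, also at $\tau=0$. For $\tau>0$ we have $d\Lambda=\ha\Lambda\,dY$. Therefore $\int_0^\tau\ha^2<\infty$ almost surely for each $\tau$.

We define the gain by the equations
\[
k_\tau=\kappa\big((T-t_w(\tau))_+,\ha_\tau\big),\qquad w(\tau)=q_0^2+2Y_\tau-2\int_0^\tau k .
\]
By Lemmas \ref{lem:gain}(i) and \ref{lem:ode}, $k_\tau$ is Lipschitz in $w|_{[0,\tau]}$, with the locally integrable constant $1+\ha_\tau^2$. So Picard iteration gives a unique solution, and this solution is adapted. Let $\tau(t)$ be the corresponding solution of the clock equation. Each $\tau(t)$ is a stopping time. Let $S=\tau(T)$.

Under $\prob_a$, the variable $\beta^*=\sup_\tau(\beta_\tau-\tau)$ is exponential with mean $1/2$. Since $k\ge0$, we have
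\begin{equation}\label{gronwall}
\dot\tau\le2D+2\beta^*+2(a+1)\tau\qquad(t\le T).
\end{equation}
Hence $\E_aS<\infty$. In particular, $\E_0L_a(S)=\prob_a[S<\infty]=1$ for every $a$.

It remains to produce $q$. We work under $\prob_0$. Put $\cH_t=\cG_{\tau(t)}$, $X=\dot\tau$ and $\zeta_1(t)=Y_{\tau(t)}$, and write $k$ for $k_{\tau(t)}$. Then $\zeta_1$ is a continuous local martingale with quadratic variation $\int X\,dt$, and
\begin{equation}\label{X}
X=q_0^2+t+2\zeta_1-2\int kX\,dt .
\end{equation}
The process $B=\int1_{X>0}X^{-1/2}\,d\zeta_1$ is a martingale. On intervals where $X>0$, It\^o's formula gives $d\sqrt X+k\sqrt X\,dt=dB$.

Attach an independent fair sign to each excursion of $X$ away from $0$. If $q_0\ne0$, the initial excursion gets the sign of $q_0$ instead. Let $q$ be $\sqrt X$ multiplied by these signs, and let $\cF_t$ be generated by $\cH_t$ and the past of $q$. Given $\cH_T$, the law of $q$ on $[0,s]$ depends only on $X$ on $[0,s]$. So $\cH_t$-martingales remain $\cF_t$-martingales.

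Set $u=-kq$ and $Z=q-q_0-\int u\,dt$. Let $s<t$, and let $s'\ge s$ be the first zero of $X$ from time $s$ on. Averaging over the signs of the excursions after $s'$, we get
\[
\E_0[Z(t)-Z(s)\mid\cF_s\vee\cH_T]=\operatorname{sgn}q(s)\cdot\big(B(t\wedge s')-B(s)\big).
\]
The same holds after stopping at $\cH_t$-stopping times that keep $X$ and $\int k\sqrt X\,dt$ bounded. Thus $Z$ is a continuous $\cF_t$-local martingale. Comparing It\^o's formula for $q^2$ with \eqref{X}, we find that $Z$ has quadratic variation $t$ and that $\int q\,dZ=\zeta_1$. So $Z$ is a Brownian motion, $\zeta_2(t)=\tau(t)$, and we have a strategy satisfying \eqref{CE}. This is $\ce(\nu)$.

\section{Estimates for the Posterior Mean}

For the rest of this chapter we assume that
\[
\nu\ge\delta\,\cau\qquad\text{for some }\delta>0 .
\]
Constants may now depend on $\delta$, but not otherwise on $\nu$.

It\^o's formula gives
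\begin{equation}\label{loglik}
\log\frac{L_a(\tau)}{\Lambda_\tau}=\int_0^\tau(a-\ha)\,d\beta+\frac12\int_0^\tau(\ha-a)^2 .
\end{equation}
For $0<\eta\le1$ we have $\nu([a-\eta,a])\ge c\eta(2+|a|)^{-2}$. Keeping only this interval in the integral defining $\Lambda$, we get
\begin{equation}\label{loglik2}
\log\frac{L_a(\tau)}{\Lambda_\tau}\le C\log(2+|a|)+\log\frac1\eta+\eta|\beta_\tau|+\frac{\eta^2\tau}2 .
\end{equation}

\begin{lem}[Lemma on the Posterior Mean]\label{lem:post}
For each $a\in\R$, each stopping time $\theta$ with $\E_a\theta<\infty$, and each $\tau>0$, we have
\begin{align}
\E_a\int_0^\theta(\ha-a)^2&\le C\log(2+|a|+\E_a\theta),\label{p1}\\
\E_a\Big(\int_0^1(\ha-a)^2\Big)^2&\le C\log^2(2+|a|),\label{p2}\\
\E_a(\ha_\tau-a)^4&\le C\tau^{-2}\log^2(2+|a|+\tau).\label{p3}
\end{align}
\end{lem}

\begin{proof}
For \eqref{p1}, take $\eta=(1+\E_a\theta)^{-1/2}$ in \eqref{loglik2}. Localize the stochastic integral in \eqref{loglik}, take expectations, and use monotone convergence.

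For \eqref{p2}, take $\eta=\tau=1$. By \eqref{p1}, the stochastic integral in \eqref{loglik} then has second moment at most $C\log(2+|a|)$.

For \eqref{p3}, let $y=Y_\tau/\tau$. Lemma \ref{lem:mix}, applied to the law of $b\sqrt\tau$ under $\nu$, gives
\[
\tau(\ha_\tau-y)^2\le-2\log\int e^{-\tau(b-y)^2/2}\,d\nu(b).
\]
Restrict the integral to $[a-\eta,a]$ with $\eta=(1+\tau)^{-1/2}$. Since $y-a=\beta_\tau/\tau$, we obtain
\[
\tau(\ha_\tau-a)^2\le C\log(2+|a|+\tau)+C\beta_\tau^2/\tau,
\]
which implies \eqref{p3}.
\end{proof}

\begin{lem}[Crude Regret Bound]\label{lem:crude}
For all $a\in\R$, $\ar(\ce(\nu),a)\le C\ell(a)^3$.
\end{lem}

\begin{proof}
Let $r$ be the regret. By \eqref{regret2}, Lemma \ref{lem:gain}(iv) and \eqref{p1},
\[
r\le C\ell(a)^2\log(2+|a|+\E_aS)<\infty .
\]
Also $\E_aS\le J(a)+r$. Together these imply $r\le C\ell(a)^2\log(2+|a|)$, which is enough for $a\ge-2$.

Suppose $a\le-2$. Then $\E_aS\le C$ by \eqref{gronwall}, and Lemma \ref{lem:gain}(i) bounds the expected cost by $3\E_aS+8\E_a\int_0^\infty\ha_+^2$. The function $\bar a_\nu$ increases in its first argument, so the last expectation is at most its value at $a=-2$. That value is at most $C$. Indeed, on $[0,1]$ we use $\ha_+^2\le(\ha+2)^2$ and \eqref{p1}, and on $[1,\infty)$ we use $\ha_+^2\le(\ha+2)^4$ and \eqref{p3}.
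\end{proof}

\section{The Sharp Regret Bound}

\begin{lem}[Main Lemma on Certainty Equivalence]\label{lem:sharp}
For $a\ge C$,
\[
\ar(\ce(\nu),a)\le8\,\red(\nu,a)+\tO(a^{-1/8}).
\]
\end{lem}

\begin{proof}
Let $r$ be the regret. By Lemma \ref{lem:crude}, we may apply Lemma \ref{lem:info}. Write $\theta=\theta_a$, and
\[
e_\tau=\kappa(T-t(\tau),\ha_\tau)-\kappa(T-t(\tau),a),
\]
so that $r=\E_a\int_0^Se^2\,d\tau$. Recall that $|e|\le C\log a\cdot|\ha-a|$.

\underline{Step 1: The end of the game.} We split the times $\tau\in[\theta,S]$ into three sets.

Times $\tau<h_-$ occur only if $\theta<h_-$. By \eqref{p2}, Lemma \ref{lem:info} and Cauchy--Schwarz, they contribute $\tO(a^{-1/8})$ to $r$.

By \eqref{p3}, times $\tau\ge h_-$ at which $|\ha-a|>a^{2/3}$ contribute at most
\[
C(\log a)^2a^{-4/3}\int_{h_-}^\infty\E_a(\ha_\tau-a)^4\,d\tau=\tO(a^{-1/3}).
\]

At the remaining times, $|\ha-a|\le a^{2/3}$. Lemma \ref{lem:gain}(iii) then gives the relative bound $|e|\le\tO(a^{-1/3})\,\kappa(T-t,a)$. Moreover, \eqref{ito} and Lemma \ref{lem:info} yield
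\[
\E_a\int_{t_a}^T\kappa^2q^2\,dt\le2\E_a\int_{t_a}^T(u^2+v^2)\,dt\le4r+Ca\big(\E_aq(t_a)^2+a^{-1/2}\big)\le Ca^{1/2}.
\]
So these times contribute $\tO(a^{-1/6})$. Altogether,
\begin{equation}\label{s1}
\E_a\int_\theta^Se^2\,d\tau=\tO(a^{-1/8}).
\end{equation}

\underline{Step 2: The rest of the game.} For $\tau\le\theta$, the remaining real time is at least $a^{-1/2}$. We claim that
\[
|e|\le(2+Ca^{-1/3})\,|\ha-a|+2 .
\]
If $\ha\ge a^{2/3}$, this follows from Lemma \ref{lem:gain}(ii), applied to both $a$ and $\ha$. Otherwise, $|e|\le2a+1$ and $a-\ha\ge a-a^{2/3}$, so it holds again.

Let $V=\E_a\int_0^\theta(\ha-a)^2$. We have $\E_a\theta\le C/a$, and $V\le C\log a$ by \eqref{p1}. So Minkowski's inequality gives $\E_a\int_0^\theta e^2\le4V+\tO(a^{-1/3})$. By \eqref{p3},
\[
V\le\E_a\int_0^h(\ha-a)^2+C\int_h^\infty\frac{\log(a+\tau)}\tau\,\prob_a[\theta>\tau]^{1/2}\,d\tau .
\]
The probability is at most $1$ on $[h,h_+]$, is $\tO(a^{-1/4})$ on $[h_+,1]$, and is at most $C/(a\tau)$ on $[1,\infty)$. So the last integral is $\tO(a^{-1/8})$. Using \eqref{loglik} and \eqref{s1}, we conclude that
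\begin{equation}\label{s2}
r\le8\,\E_a\log\frac{L_a(h)}{\Lambda_h}+\tO(a^{-1/8}).
\end{equation}

\underline{Step 3: Comparison with the redundancy.} Let $z=\beta_h/\sqrt h$, a standard normal variable. Set
\[
w_1(b)=(b-a)\sqrt h,\qquad w_2(b)=x(b)-x(a),\qquad P_i(z)=\int e^{-(z-w_i(b))^2/2}\,d\nu(b).
\]
Then
\[
\E_a\log\frac{L_a(h)}{\Lambda_h}=-\E\log P_1(z)-\frac12,\qquad\red(\nu,a)=-\E\log P_2(z)-\frac12 .
\]
By Lemma \ref{lem:gain}(v), $w_1(b)-w_2(b)=\tO(a^{-1/2})$ when $|b-a|\le\sqrt a\log a$. For all other $b$, monotonicity gives $|w_i(b)|\ge c\log a$. Looking only at $b\in[a-1,a]$, we also see that
\[
c\,a^{-2}e^{-z^2}\le P_i(z)\le1 .
\]
Suppose $|z|\le\sqrt{\log a}$. Then $P_i(z)\ge ca^{-3}$, while the distant $b$ contribute at most $a^{-10}$. For the nearby $b$, the two integrands have ratio $1+\tO(a^{-1/2})$. Hence $\log P_1(z)-\log P_2(z)=\tO(a^{-1/2})$. The event $|z|>\sqrt{\log a}$ contributes $\tO(a^{-1/2})$ to each expectation. So the expectation in \eqref{s2} equals $\red(\nu,a)+\tO(a^{-1/2})$, and the lemma follows.
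\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(B)]
Apply the above to $\nu_\eps$, with $\delta=1-e^{-\eps/8}$. We have $8\,\red(\nu_\eps,a)\le8\,\red(\nu,a)+\eps$. For large $a$, use Lemma \ref{lem:sharp}. For all other $a$, use Lemma \ref{lem:crude} and $\red\ge0$.
\end{proof}

\chapter{Every Strategy is a Code}\label{ch:code}

\section{Setup}

Fix any strategy $\sigma$, and write $r(a)=\ar(\sigma,a)$. We use the notation of Chapter \ref{ch:clock}. Constants again depend only on $T$ and $q_0$. Let $a_0$ be a large enough constant, and call $a$ \emph{good} if
\[
a\ge a_0\quad\text{and}\quad r(a)\le\log^2a .
\]

We define three objects, none of which depends on $a$:
\begin{gather*}
\cE_\tau=\exp\Big(\frac12\int_0^\tau k\,dY-\frac18\int_0^\tau k^2\Big),\\
\rho=\min\big\{1,\ \inf\{\tau:Y_\tau\ge D-\tau^{1/5}\}\big\},\qquad\xi=2\sqrt{D\,(Y_\rho)_+/\rho}.
\end{gather*}
The first is the likelihood of the forecaster who predicts the drift $k/2$. It is a supermartingale under $\prob_0$. The stopping time $\rho$ is designed to occur just before $\theta_a$, and $\xi$ is an estimate of $x(a)$.

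As in \eqref{loglik}, we have
\[
\log\frac{L_a(\tau)}{\cE_\tau}=\int_0^\tau\Big(a-\frac k2\Big)\,d\beta+\frac18\int_0^\tau(k-2a)^2 .
\]
Let $a$ be good, and let $\rho_a=\rho\wedge\theta_a$. By \eqref{regret2} and Lemmas \ref{lem:gain}(ii) and \ref{lem:info},
\begin{equation}\label{entropy}
\E_a\log\frac{L_a(\rho_a)}{\cE_{\rho_a}}\le\frac18\Big(\sqrt{r(a)}+\sqrt{\E_a\theta_a}\Big)^2=\frac{r(a)}8+\tO(a^{-1/2}).
\end{equation}

\section{The Gaussian Observation}

\begin{lem}[Lemma on the Estimate]\label{lem:est}
Let $a$ be good, and let $z=\beta_h/\sqrt h$. There is an event $\Omega_a$, with $\prob_a[\Omega_a]=1-\tO(a^{-1/4})$, on which
\[
\rho\le\theta_a\qquad\text{and}\qquad\xi=x(a)+z+\tO(a^{-1/10}).
\]
\end{lem}

\begin{proof}
Let $\Omega_a$ be the event that
\begin{itemize}
\item $\theta_a\ge h_-$;
\item $|\beta_\tau|\le\sqrt h\,\log a$ for all $\tau\le h$;
\item $|\beta_\tau-\beta_h|\le\sqrt h\,a^{-1/10}\log^2a$ for all $\tau\in[h(1-a^{-1/5}\log a),h]$.
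\end{itemize}
Its probability is as claimed, by Lemma \ref{lem:info} and the reflection principle.

On $\Omega_a$ we have $Y_{h_-}\ge D-Ca^{-1/4}\ge D-h_-^{1/5}$. Hence $\rho\le h_-\le\theta_a$. Moreover $a\rho=D-\rho^{1/5}-\beta_\rho$, so $\rho\ge h(1-Ca^{-1/5})$. It follows that $\sqrt h\,\beta_\rho/\rho=z+\tO(a^{-1/10})$. Therefore
\[
\xi=2\sqrt{D(a+\beta_\rho/\rho)}=2\sqrt{Da}+\sqrt h\,\frac{\beta_\rho}\rho+\tO(a^{-1/2})=x(a)+z+\tO(a^{-1/10}),
\]
by Lemma \ref{lem:gain}(v).
\end{proof}

\section{No Strategy Beats a Mixture Everywhere}

For good $a$, set
\[
f(a)=\frac{r(a)}8+a^{-1/11}.
\]

\begin{lem}[Main Lemma on Competing Strategies]\label{lem:comp}
Let $\mu$ be a prior supported on finitely many good points. Then $\red(\mu,a)\le f(a)$ for some $a$ in the support of $\mu$.
\end{lem}

\begin{proof}
Let $Q_a=\varphi(\xi-x(a))/\varphi_\mu(\xi)$. Then $\int Q_a\,d\mu(a)=1$ and $\E_0\cE_\rho\le1$. So we can fix $a$ in the support of $\mu$ with $\E_0[\cE_\rho Q_a]\le1$. The random variable
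\[
F=a^{-1}+Q_a1_{\rho\le\theta_a}
\]
is $\cG_{\rho_a}$-measurable, and $\E_0[\cE_{\rho_a}F]\le1+a^{-1}$. Jensen's inequality under $\prob_a$ gives
\begin{equation}\label{jensen}
\E_a\log F-\E_a\log\frac{L_a(\rho_a)}{\cE_{\rho_a}}\le\log\E_0[\cE_{\rho_a}F].
\end{equation}
By \eqref{entropy}, we conclude that
\begin{equation}\label{upperF}
\E_a\log F\le\frac{r(a)}8+\tO(a^{-1/2}).
\end{equation}

Next we bound $\E_a\log F$ from below. Write $\Delta=\red(\mu,a)$. Let $G$ be as in Lemma \ref{lem:mix}, for the law of $x(b)-x(a)$ under $\mu$, and let $\Phi(y)=G(y)-y^2/2$. Then
\[
\log Q_a=\Phi(\xi-x(a)),\qquad\E\Phi(z)=\Delta .
\]
By Lemma \ref{lem:mix},
\[
\sqrt{2G(y)}\le\E\big[\sqrt{2G(z)}+|z|\big]+|y|\le\sqrt{2\Delta+1}+1+|y|,
\]
and hence $|\Phi(y)|+|\Phi'(y)|\le C(1+\Delta+y^2)$.

On the event $\Omega_a$ of Lemma \ref{lem:est}, we therefore have
\[
\log F\ge\Phi(z)-\tO(a^{-1/10})(1+\Delta+z^2).
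\]
Off $\Omega_a$ we have $\log F\ge-\log a$, and Cauchy--Schwarz gives $\E_a[|\Phi(z)|1_{\Omega_a^c}]\le\tO(a^{-1/8})(1+\Delta)$. Thus
\[
\E_a\log F\ge\Delta-\tO(a^{-1/10})(1+\Delta).
\]
Compare this with \eqref{upperF}, and recall that $r(a)\le\log^2a$. We get $\Delta\le r(a)/8+\tO(a^{-1/10})$. No constant depends on $\mu$ or $\sigma$, so $\Delta\le f(a)$ if $a_0$ is large enough.
\end{proof}

\section{One Prior for All Parameters}

\begin{proof}[Proof of Theorem \ref{thm1}(A)]
\underline{A finite set of parameters.} Let $E$ be a nonempty finite set of good points. Among priors on $E$, let $\mu$ maximize the continuous function
\[
\Psi(\mu)=\int\big(\red(\mu,a)-f(a)\big)\,d\mu(a)=-\int\varphi_\mu\log\varphi_\mu-\tfrac12\log(2\pi e)-\int f\,d\mu .
\]
The derivative of $\Psi$ at $\mu$ along the segment to the point mass at $a$ is $\red(\mu,a)-f(a)-\Psi(\mu)$. Hence $\red(\mu,a)-f(a)\le\Psi(\mu)$ on $E$. Averaging against $\mu$ shows that equality holds on the support of $\mu$. By Lemma \ref{lem:comp}, $\Psi(\mu)\le0$. So $\red(\mu,a)\le f(a)$ for all $a\in E$.

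\underline{All good parameters.} The measures of mass at most $1$ on $[a_0,\infty)$ form a compact set in the vague topology. Since $x(b)\to\infty$ as $b\to\infty$, the value $\varphi_\mu(y)$ is continuous in $\mu$ for each $y$. By \eqref{red} and Fatou's lemma, the set $\{\mu:\red(\mu,a)\le f(a)\}$ is closed. We have just seen that these sets, for good $a$, have the finite intersection property. So there is one measure $\mu$ with $\red(\mu,a)\le f(a)$ for all good $a$.

\underline{All parameters.} Let $\mu_\eps=e^{-\eps/8}\mu+(1-e^{-\eps/8})\cau$. For good $a$,
\[
8\,\red(\mu_\eps,a)\le r(a)+\eps+8a^{-1/11}.
\]
For every $a$, \eqref{red3} gives $8\,\red(\mu_\eps,a)\le C'_\eps\ell(a)$. If $a$ is not good and exceeds a constant depending on $\eps$, this is at most $\log^2a<r(a)$. For the remaining $a$, it is at most $\err(a)$ once $C_\eps$ is large. Thus
\begin{equation}\label{final}
8\,\red(\mu_\eps,a)\le r(a)+\err(a)\quad\text{for all }a\in\R .
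\end{equation}
Any prior $\nu\ge\mu_\eps$ now has the required property.
\end{proof}

\begin{rmk}\label{rmk}
By the same compactness argument, the set of functions $r$ that satisfy \eqref{final} for some $\mu$ is closed under pointwise limits. The general strategies of \cite{CEFR1} are iterated limits of tame strategies associated to partitions, and their costs are the corresponding limits. So Theorem \ref{thm1}(A), and the lower bounds deduced from it, hold for those strategies too.
\end{rmk}

\chapter{Agnostic Control}

\section{The Kraft Inequality}

\begin{proof}[Proof of Theorem \ref{thm2}]
We apply Theorem \ref{thm1} with $\eps=1$, so that $\err\le C$. By Lemma \ref{lem:gain}(v), we have $|x(a)-2\sqrt D\,n|\le C$ for $a\in I_n$.

Given $\sigma$, let $\nu$ be as in Theorem \ref{thm1}(A). By \eqref{red1},
\[
\sum_n\sup_{a\in I_n}e^{-\ar(\sigma,a)/8}\le C\int\sum_n\sup_{a\in I_n}e^{-(x(a)-x(b))^2/4}\,d\nu(b)\le C .
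\]
This proves (A). For (B), take a prior $\nu$ with $\nu(\{n^2\})\ge e^{-r_n/8}$ for all $n$. By \eqref{red2}, $\red(\nu,a)\le r_n/8+C$ on $I_n$. Now apply Theorem \ref{thm1}(B).
\end{proof}

\section{The Sharp Threshold}

\begin{proof}[Proof of Theorem \ref{thm3}]
We apply Theorem \ref{thm1} with the given $\eps$. By dominated convergence, we can fix $m$ so large that
\[
-8\,\E\log\int_{-m}^m\varphi(z-w)\,dw\le\eps .
\]
Then we fix $a_*$ such that $x(a_*)>m$ and $\err(a)\le2\eps$ for $a\ge a_*$. Finally, we take $r_{\min}$ large enough.

\underline{Part (A).} Suppose $\ar(\sigma,\cdot)\le r$, and let $\nu$ be as in Theorem \ref{thm1}(A). Integrating \eqref{red1}, we get $\int e^{-\red(\nu,a)}\,dx(a)\le\sqrt{2\pi e}$. Splitting the integral for $\cK(r)$ at $a_*$, we conclude that
\[
\cK(r)\le e^{\eps/4}+x(a_*)\,e^{-r_{\min}/8}<1+\eps .
\]

\underline{Part (B).} Define a nondecreasing function $\tilde r$ on $\R$ by $\tilde r(x(a))=r(a)$, and $\tilde r=r_{\min}$ on $(-\infty,0]$. Let $\nu$ be the prior under which $x(b)$ has the nonincreasing density
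\begin{equation}\label{density}
p(y)=\mathcal{Z}^{-1}e^{-\tilde r(y-m)/8}\qquad(y>0).
\end{equation}
Here
\[
\mathcal{Z}=m\,e^{-r_{\min}/8}+\sqrt{2\pi e}\,\cK(r)\le(1-\eps/2)\sqrt{2\pi e}.
\]
Let $a\ge a_*$. Then $p\ge\mathcal{Z}^{-1}e^{-r(a)/8}$ on $[x(a)-m,x(a)+m]$. So \eqref{red} and the choice of $m$ give
\[
8\,\red(\nu,a)\le r(a)+8\log(1-\eps/2)+\eps\le r(a)-3\eps .
\]
By Theorem \ref{thm1}(B), $\ar(\ce(\nu_\eps),a)\le r(a)$. For $a<a_*$, Lemma \ref{lem:crude} bounds this regret by a constant independent of $\nu$. We may assume that $r_{\min}$ exceeds that constant.
\end{proof}

\section{The Minimax Values}

\begin{proof}[Proof of Corollary \ref{cor2}]
Fix $t>0$ with $t\ne1$.

Let $R=8\log\big(t\,x(a_\mx)/\sqrt{2\pi e}\big)$. Take $r=R$ on $(-\infty,a_\mx]$ if $t>1$, or on $[-a_\mx,a_\mx]$ if $t<1$, and take $r=\infty$ elsewhere. As $a_\mx\to\infty$, we have $R\to\infty$ and $\cK(r)\to1/t$. By Theorem \ref{thm3}, for large $a_\mx$ the bound $R$ is met by a certainty equivalence strategy if $t>1$, and by no strategy if $t<1$. Since $x(a_\mx)^2\sim2(q_0^2+T)a_\mx$, this is the first formula.

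For $\eta>0$, the bound $\sup_a\hr_\gamma(\sigma,a)\le1+\eta$ is equivalent to $\ar(\sigma,\cdot)\le r$, where $r=\eta x^2+(1+\eta)\gamma$. This function is nondecreasing and at least $\gamma$, and
\[
\cK(r)=\frac{e^{-(1+\eta)\gamma/8}}{\sqrt{2\pi e}}\int_0^\infty e^{-\eta x^2/8}\,dx=\frac{e^{-(1+\eta)\gamma/8}}{\sqrt{e\eta}} .
\]
With $\eta=t\,e^{-1-\gamma/4}$, we have $\cK(r)\to t^{-1/2}$ as $\gamma\to\infty$. Theorem \ref{thm3} gives the second formula.
\end{proof}

\chapter{Several Unknown Parameters}

\section{Setup}

We now prove Theorem \ref{thm4}. Strategies are defined as in Chapter \ref{ch:game}, with the likelihood
\[
L_A(t)=\exp\Big(\int_0^tAq\cdot dZ-\frac12\int_0^t|Aq|^2\,ds\Big)\qquad(A\in\Sym).
\]
Diagonalizing $A$, we see that the optimal gain for known $A$ is the matrix $\kappa(T-t,A)$. Formulas \eqref{ito} and \eqref{regret} hold after summing over the eigendirections.

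Let the true matrix be $MA$, with $A\in\Theta$ and $M$ large. We write $\E$ and $\|\cdot\|_n$ for the corresponding expectation and $L^n$ norm, and $|\cdot|$ for the Euclidean norm of a vector or matrix. Constants may depend on $N,T,q_0,\Theta,f$. All estimates are uniform in $A\in\Theta$, and $\tO$ now hides powers of $\log M$.

Fix a compact convex neighborhood $U$ of $\Theta$ consisting of positive definite matrices. Let $t_M=T-C_1M^{-1}\log M$. If $C_1$ is large, then Lemma \ref{lem:gain}(ii) gives
\begin{equation}\label{m0}
|(\kappa(T-t,MB)-2MB)\,y|\le|y|\qquad(t\le t_M,\ B\in U,\ y\in\R^N).
\end{equation}
Define
\begin{gather*}
\Gamma=M\int_0^{t_M}qq^\top dt,\qquad\Xi=\frac{\sqrt M}2\int_0^{t_M}(q\,dW^\top+dW\,q^\top),\\
V=\int_0^{t_M}|u+2MAq|^2\,dt .
\end{gather*}
For $B=A+H/\sqrt M$, we have
\begin{equation}\label{m1}
\log\frac{L_{MB}(t_M)}{L_{MA}(t_M)}=\langle H,\Xi\rangle-\frac12\langle H,[\Gamma]H\rangle .
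\end{equation}

\begin{lem}[Lemma on the Information Matrix]\label{lem:matrix}
For each $n\ge1$,
\begin{equation}\label{m2}
\|\tr\Gamma\|_n+\|\Xi\|_{2n}^2\le C_n\Big(1+\frac{\|V\|_n}M\Big),\qquad\|q(t_M)\|_{2n}^2\le C_n\frac{1+\|V\|_n}M .
\end{equation}
If $\|V\|_n=O(\log M)$, then
\[
\|\Gamma-\Sigma_A\|_n=\tO(M^{-1/2})\qquad\text{and}\qquad\E\langle\Xi,[\Sigma_A]^{-1}\Xi\rangle=d+o(1).
\]
\end{lem}

\begin{proof}
Let $\tilde v=u+2MAq$, so that $dq=(-MAq+\tilde v)\,dt+dW$. Then
\[
q(t)=q^*(t)+\int_0^te^{-MA(t-s)}\tilde v(s)\,ds,
\]
where $q^*$ is Gaussian and $\E|q^*(t)|^2\le C(e^{-cMt}+M^{-1})$. The last integral has square at most $CV/M$ at each time, by Cauchy--Schwarz. Its square has time integral at most $CV/M^2$, by Young's inequality. With the Burkholder--Davis--Gundy inequality for $\Xi$, this proves \eqref{m2}.

It\^o's formula for $qq^\top$ gives
\[
A\Gamma+\Gamma A=q_0q_0^\top+t_MI-q(t_M)q(t_M)^\top+\int_0^{t_M}(q\tilde v^\top+\tilde vq^\top)\,dt+\frac{2\,\Xi}{\sqrt M}.
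\]
The integral has norm at most $2(V\tr\Gamma/M)^{1/2}$. Subtracting the equation for $\Sigma_A$ and inverting $[A]$, we obtain the estimate for $\Gamma-\Sigma_A$. The last conclusion follows, since $\E\langle H,\Xi\rangle^2=\langle H,[\E\Gamma]H\rangle$ for all $H\in\Sym$.
\end{proof}

\section{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm4}(A)]
Suppose $\sigma$ satisfies \eqref{budget}. By \eqref{regret} and \eqref{m0},
\[
\sqrt{\E V}\le\sqrt{\ar(\sigma,MA)}+\sqrt{\E\tr\Gamma/M}<\infty .
\]
Then \eqref{m2} gives $\E V\le4d\log M+f(A)+o(1)$.

When $\Gamma$ is invertible, let $\tilde A$ maximize $B\mapsto L_{MB}(t_M)$ over $\Sym$. Otherwise let $\tilde A=0$. This statistic does not depend on $A$. By \eqref{m1}, $\sqrt M(\tilde A-A)=[\Gamma]^{-1}\Xi$ in the invertible case. Set
\[
F_A=M^{-d}+\exp\Big(-\frac M2\big\langle\tilde A-A,[\Sigma_A](\tilde A-A)\big\rangle\Big).
\]
By Lemma \ref{lem:matrix}, we have $|\Gamma-\Sigma_A|\le M^{-1/4}$ with probability $1-\tO(M^{-1/4})$. On that event, $\log F_A\ge-\frac12(1+o(1))\langle\Xi,[\Sigma_A]^{-1}\Xi\rangle$. Off it, $\log F_A\ge-d\log M$. Hence $\E\log F_A\ge-d/2-o(1)$.

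Let
\[
\cE=\exp\Big(-\frac12\int_0^{t_M}u\cdot dZ-\frac18\int_0^{t_M}|u|^2\,dt\Big).
\]
Then $\E_0\cE\le1$ and $\E\log(L_{MA}(t_M)/\cE)=\E V/8$. As in \eqref{jensen}, we obtain
\begin{equation}\label{m3}
\E_0[\cE F_A]\ge(1-o(1))\,(eM)^{-d/2}e^{-f(A)/8}.
\end{equation}
On the other hand, whatever the value of $\tilde A$,
\[
\int_\Theta F_A\,d\mathrm{Vol}(A)\le(1+o(1))\,(2\pi/M)^{d/2}.
\]
Indeed, the Gaussian term is negligible unless $|A-\tilde A|\le M^{-1/4}$, and on that set $\Sigma_A$ varies by $o(1)$. Integrating \eqref{m3} over $\Theta$, we find that $\cK\le1+o(1)$. If $\cK>1$, this is impossible for large $M$.
\end{proof}

\section{The Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm4}(B)]
Since $\cK<1$, there exist $c_0>1$ and a continuous probability density $p$ on $\Sym$, supported in $U$, such that
\begin{equation}\label{m4}
p(A)\ge c_0\,(2\pi e)^{-d/2}e^{-f(A)/8}(\det[\Sigma_A])^{1/2}\quad\text{for }A\in\Theta .
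\end{equation}
Set
\begin{gather*}
\Lambda(t)=\int L_{MB}(t)\,p(B)\,dB,\qquad\hat A(t)=\Lambda(t)^{-1}\int B\,L_{MB}(t)\,p(B)\,dB,\\
u(t)=-\kappa\big(T-t,\,M\hat A(t\wedge t_M)\big)\,q(t).
\end{gather*}
The matrix $\hat A$ lies in $U$ and is a smooth function of $\int q\,dZ^\top$ and $\int qq^\top dt$. So the closed-loop equations have a strong solution, and $|u|\le CM|q|$. By this linear bound, the likelihoods are martingales, and $\sup|q|$ has finite moments of all orders. We have defined a strategy.

\underline{Step 1: Moments.} Let $\cL=\log(L_{MA}(t_M)/\Lambda(t_M))$. By \eqref{m1},
\begin{equation}\label{m5}
\cL=\frac d2\log M-\log\int e^{\langle H,\Xi\rangle-\langle H,[\Gamma]H\rangle/2}\,p\big(A+H/\sqrt M\big)\,dH .
\end{equation}
Keeping only $|H|\le1$, we get
\begin{equation}\label{m6}
\cL\le\frac d2\log M+C+|\Xi|+\tr\Gamma .
\end{equation}
Let $V'=\int_0^{t_M}|M(\hat A-A)q|^2\,dt$. As in \eqref{loglik}, $\cL-V'/2$ is a stochastic integral with quadratic variation $V'$. Also $V\le8V'+2\tr\Gamma/M$, by \eqref{m0}. So \eqref{m6}, \eqref{m2} and the Burkholder--Davis--Gundy inequality yield
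\[
\|V\|_n+\|V'\|_n\le C_n\big(\log M+\|V'\|_n^{1/2}+\|V\|_n/M\big).
\]
Hence both norms are $O(\log M)$ for each $n$. Fix a small $\alpha\in(0,1/8)$. By Lemma \ref{lem:matrix}, the event
\[
\Omega_M=\{|\Gamma-\Sigma_A|\le M^{-1/4},\ |\Xi|\le M^\alpha\}
\]
fails with probability $O(M^{-n})$, for every $n$.

\underline{Step 2: Regret before $t_M$.} On $\Omega_M$, the Gaussian factor in \eqref{m5} has bounded covariance and is centered at a point of size $O(M^\alpha)$. The density $p$ is bounded and uniformly continuous, and $p(A)\ge c$. Therefore, on $\Omega_M$,
\begin{gather}
|\hat A(t_M)-A|\le CM^{\alpha-1/2},\label{m7}\\
\cL=\frac d2\log\frac M{2\pi}+\frac12\log\det[\Sigma_A]-\log p(A)-\frac12\langle\Xi,[\Sigma_A]^{-1}\Xi\rangle+o(1).\notag
\end{gather}
Off $\Omega_M$ we use \eqref{m6}. By Lemma \ref{lem:matrix} and \eqref{m4}, it follows that
\[
8\,\E\cL\le4d\log M+f(A)-8\log c_0+o(1).
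\]
By \eqref{m0}, $|v|\le2M|(\hat A-A)q|+2|q|$ for $t\le t_M$. Hence
\[
\E\int_0^{t_M}|v|^2\,dt\le4\,\E V'+o(1)=8\,\E\cL+o(1).
\]
Since $c_0>1$, it remains only to show that the regret after $t_M$ is $o(1)$.

\underline{Step 3: Regret after $t_M$.} Write $\E'$ for expectation conditioned on $\cF_{t_M}$, and let $R=\E'\int_{t_M}^T|v|^2\,dt$. The drift and $v$ are both at most $CM|q|$, and $T-t_M=C_1M^{-1}\log M$. So Gronwall's inequality gives $R\le M^C(1+|q(t_M)|^2)$. Thus the complement of $\Omega_M$ contributes $o(1)$ to $\E R$.

Suppose $\Omega_M$ occurs. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $MA$, and let $\kappa_\pm=\kappa(s,\lambda_\pm)$, where $s=T-t$. By compactness, $\lambda_+\le\chi\lambda_-$ for a constant $\chi\in[1,2)$.

A scalar Lipschitz function, applied to symmetric matrices, keeps its Lipschitz constant in the Euclidean norm. (Expand the difference in the two eigenbases.) So \eqref{m7} and Lemma \ref{lem:gain}(iii) give
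\[
|v|\le\tO(M^{\alpha-1/2})\,\kappa_+|q| .
\]
Integrating \eqref{ito} from $t_M$ to $t$, we also get
\[
\kappa_-\,\E'|q(t)|^2\le C\big(M|q(t_M)|^2+\log M+R\big).
\]
Consequently,
\begin{equation}\label{m8}
R\le\tO(M^{2\alpha-1})\,\big(M|q(t_M)|^2+1+R\big)\int_0^{T-t_M}\frac{\kappa_+^2}{\kappa_-}\,ds .
\end{equation}
By \eqref{recip}, $\kappa_\pm$ is comparable to $M^{-1}\min\{e^{2\lambda_\pm s}-1,M^2\}$. For $s\le1/M$, the integrand in \eqref{m8} is bounded. For $s\ge1/M$, let $y=\min\{e^{2\lambda_+s},M^2\}$. Then $\kappa_+\le Cy/M$ and $\kappa_-\ge cy^{1/\chi}/M$, so the integrand is at most $CM^{3-2/\chi}$. Thus \eqref{m8} becomes
\[
R\le\tO(M^{1+2\alpha-2/\chi})\,\big(M|q(t_M)|^2+1+R\big).
\]
Since $\chi<2$, we can choose $\alpha$ so that the exponent is negative. We absorb $R$ into the left side, and recall from \eqref{m2} that $M\,\E|q(t_M)|^2=O(\log M)$. It follows that $\E R=o(1)$, which completes the proof.
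\end{proof}

\end{document}
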